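# Identification of an anisotropic incompressible solid from short-time flow measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the three-dimensional Stokes equations coupled, across a fixed smooth interface, to an incompressible linearly elastic solid of constant density. The fluid is forced and observed in an arbitrarily small ball for an arbitrarily short time. We prove that the resulting force-to-velocity map determines the interface, the density, and all 15 components of a generic smooth stiffness tensor throughout the solid, among all smooth tensors. The solid may be attached to the outer boundary or enclose the fluid. No analyticity, smallness, or condition on rays is needed. Genericity rests on an explicit pointwise algebraic condition, which fails wherever the material has a plane of symmetry.

**Keywords** unsteady fluid-structure interaction, parameter identification, anisotropic elasticity, slowness surface

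**Mathematics Subject Classification** 35R30, 74F10, 74G75

## 1 Introduction

A main purpose of optimization methods for fluid-structure interaction (FSI) is to estimate the stiffness of a solid, such as a vessel wall, from measurements [2, 21]. Failer, Meidner, and Vexler [11] justified the adjoint approach for a linear unsteady FSI problem by means of a symmetric monolithic formulation. Such methods leave open whether the data determine the stiffness at all. This is a serious question for soft tissue, which is inhomogeneous, anisotropic, and practically incompressible.

Flow measurements are known to determine rigid obstacles [1] and a scalar viscosity [14]. For compressible *isotropic* elasticity, global uniqueness from data on the whole boundary was obtained recently [7, 19]. Its time-dependent version [6] requires an observation time of more than twice the shear-wave filling time. For *fully anisotropic* elasticity, uniqueness is known for piecewise constant tensors [4], generically at the boundary [16], and for the linearization at a homogeneous isotropic medium [18]. In [5], tensors are recovered from pieces of their slowness surfaces. None of these results determines a smooth, non-analytic, fully anisotropic tensor in the interior from measurements made outside the body.

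In this paper, we prove such a result for the following system, which starts from rest:

$$
\begin{cases}
\rho_{\rm f}\partial_t v-\operatorname{div}(2\nu\varepsilon(v))+\nabla p_{\rm f}=q,\quad \operatorname{div}v=0&\text{in }\Omega_{\rm f}\times I,\\
\rho_{\rm s}\partial_{tt}u-\operatorname{div}(C\varepsilon(u))+\nabla p_{\rm s}=0,\quad \operatorname{div}u=0&\text{in }\Omega_{\rm s}\times I,\\
v=\partial_tu,\quad (2\nu\varepsilon(v)-p_{\rm f})n=(C\varepsilon(u)-p_{\rm s})n&\text{on }\Gamma_{\rm i}\times I,\\
v=0,\quad u=0&\text{on }\partial\Omega\times I.
\end{cases}\tag{1.1}
$$

This is the model of [11] with the wave equation replaced by incompressible elasticity. Here $\Omega\subset\mathbb R^3$ is a bounded domain, $I=(0,T)$, and $\varepsilon$ is the symmetric gradient. The fluid region $\Omega_{\rm f}$ is connected, the interface $\Gamma_{\rm i}$ is smooth, and $\rho_{\rm f},\rho_{\rm s},\nu$ are positive constants. The stiffness tensor $C(x)$ is a positive quadratic form on trace-free strains, so it has 15 components. The force $q$ is constant in time and supported in a ball $\omega\subset\Omega_{\rm f}$. The data are

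$$
\mathcal M\colon L^2(\omega)^3\to L^2(\omega\times I)^3,\qquad q\mapsto v|_{\omega\times I}.
$$

Suppose that two configurations with the same $\Omega,\omega,\rho_{\rm f},\nu$ have the same data for some $T>0$. We prove the following.

1. The interfaces coincide. If both tensors are continuous at a point of the interface, they agree there, and the densities are equal (Theorem 4.1).
2. The tensors agree on every connected, relatively open part of the solid that meets the interface, on which both are smooth and the first is *regular* (Theorem 4.2). Regularity is the pointwise condition of Definition 3.1. Elsewhere the tensors need only be measurable, bounded, and uniformly positive.
3. The non-regular tensors have codimension at least two. Hence a generic smooth tensor field is determined everywhere, among all smooth fields (Theorem 4.3).

Incompressibility is essential. In a compressible solid, finite speed of propagation hides the interior for small $T$. In (1.1) the pressure acts instantaneously. For a regular tensor, the pressure mode and the shear modes lie on one irreducible algebraic surface, and this is why the pressure sees all the moduli. We prove no stability estimate, and we do not cover materials with a plane of symmetry on an open set.

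The symmetry emphasized in [11] allows us to move sources and sensors into the part of the solid that is already identified. There we test with Kelvin transforms of Calderón's exponentials [3], an idea taken from [8]. We then remove gauge terms by induction on their order; compare [10, 22]. This produces an overdetermined differential system of finite type for the difference of the tensors. A system of finite type also occurs in the isotropic work [6], and irreducibility of slowness surfaces was introduced into inverse problems in [5].

Section 2 treats the weak formulation and the transport of the data. Section 3 contains the algebraic results on regular tensors. The uniqueness theorems are proved in Section 4.

## 2 A linear FSI problem with an incompressible solid

Let $\mathbb S$ be the space of real trace-free symmetric $3\times3$ matrices, and let $\mathbb T$ be the 15-dimensional space of symmetric bilinear forms on $\mathbb S$. We extend these forms to all matrices by orthogonal projection onto $\mathbb S$. All products are extended complex bilinearly. We write $\xi^2=\xi\cdot\xi$, call $\xi\in\mathbb C^3$ *null* if $\xi^2=0$, and denote the symmetric part of $w\otimes\xi$ by $w\odot\xi$. The matrices $\xi\otimes\xi$ with null $\xi$ span $\mathbb S_{\mathbb C}$. Smooth means $C^\infty$.

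**Definition 2.1** A *configuration* consists of

- a connected open set $\Omega_{\rm f}$ with $\omega\subset\Omega_{\rm f}\subset\Omega$, such that $\Gamma_{\rm i}=\Omega\cap\partial\Omega_{\rm f}$ is a nonempty smooth surface that locally has $\Omega_{\rm f}$ on one side and $\Omega_{\rm s}=\Omega\setminus\overline{\Omega_{\rm f}}$ on the other;
- a constant $\rho_{\rm s}>0$ and a uniformly positive definite $C\in L^\infty(\Omega_{\rm s};\mathbb T)$.

### 2.1 Known results from the literature

The Kelvin transform $\mathcal Kf(x)=|x|^{-1}f(x/|x|^2)$ is an involution. Its transpose is $\mathcal K^t=|x|^{-4}\mathcal K$, and $\Delta\mathcal K=\mathcal K^t\Delta$. For null $\zeta$ put

$$
e_\zeta(x)=\exp(i\zeta\cdot x/|x|^2),\qquad \tau=|\operatorname{Im}\zeta|,\qquad\text{so that}\quad|e_\zeta(x)|\le e^{\tau/|x|}.
$$

Applying $\mathcal K$ to the standard solution operator for $\Delta+2i\zeta\cdot\nabla$ gives the first result.

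**Proposition 2.1** ([13, 23]) *Let $\mathcal D$ be a smooth bounded domain with $0\notin\overline{\mathcal D}$, and let $\tau\ge1$. There is a linear map $f\mapsto g$ such that $\Delta(e_\zeta g)=e_\zeta f$ in $\mathcal D$ and $\|g\|_{H^{l+2}}\le c_l\tau\|f\|_{H^l}$ for all $l\ge0$.*

**Proposition 2.2** *Let $g\in\mathcal E'(\mathbb R^3)$ and $\varrho>0$. Suppose that for each unit vector $e$ we have $\langle g,e^{\lambda e\cdot y}\rangle=O(\lambda^ce^{\varrho\lambda})$ as $\lambda\to+\infty$. Then $g=0$ for $|y|>\varrho$.*

Indeed, by the Phragmén–Lindelöf and Paley–Wiener theorems, the Radon transform of $g$ vanishes on the planes that miss the closed ball. The support theorem [15] then applies.

**Proposition 2.3** (Ehrenpreis, Malgrange, Palamodov; see [20]) *Let $\Theta(k)$ be a polynomial matrix. On a convex open set, $\Theta(\partial)s=f$ has a distribution solution if $c(\partial)f=0$ for every polynomial row $c$ with $c(k)\Theta(k)=0$.*

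**Proposition 2.4** (Fried [12]) *Let $f$ be a polynomial of degree six over a field of characteristic zero. If $(f(t)-f(t'))/(t-t')$ is reducible, then $f$ is a composition, in some order, of polynomials of degrees two and three.*

We also recall the classical prolongation argument for systems of finite type. We write $D=-i\partial$.

**Lemma 2.1** *Consider a finite linear system $\sum_lA_{il}(x,D)y_l=0$ with smooth coefficients and $\operatorname{ord}A_{il}\le s_i+t_l$, where $s_i,t_l$ are integers. Suppose that the symbol formed by the terms of order $s_i+t_l$ is injective at $(x_0,k)$ for every $k\in\mathbb C^3\setminus\{0\}$. Then, in any sufficiently small ball around $x_0$, a distribution solution that vanishes on a nonempty open subset vanishes identically.*

*Proof* By the Nullstellensatz, the maximal minors of the symbol generate an ideal containing all monomials of high degree. Fix a large integer $m$. By Cramer's rule and homogeneity, each row $k^\alpha e_l$ with $|\alpha|=m+t_l$ is a linear combination of the products of the $i$th row of the symbol with $k^\beta$, $|\beta|=m-s_i$. This is the surjectivity of a finite matrix, so it persists near $x_0$ with smooth coefficients.

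Differentiating the equations thus expresses each $D^\alpha y_l$ with $|\alpha|=m+t_l$ through $Y=(D^\alpha y_l)_{|\alpha|<m+t_l}$. Hence $\partial_iY=\mathcal A_i(x)Y$ with smooth matrices $\mathcal A_i$. It follows that $Y$ is smooth, and uniqueness for ordinary differential equations along segments gives the claim. □

### 2.2 Symmetric weak formulation

Let $V=\{\varphi\in H^1_0(\Omega)^3\mid\operatorname{div}\varphi=0\}$. Let $\rho$ equal $\rho_{\rm f}$ in the fluid and $\rho_{\rm s}$ in the solid, and put $u=\int_0^tv$ in the fluid. Subscripts f and s on inner products and norms indicate the subdomain. For $q\in L^2(\Omega)^3$, the weak form of (1.1) is

$$
(\rho\,\partial_{tt}u,\varphi)+2\nu(\varepsilon(\partial_tu),\varepsilon(\varphi))_{\rm f}+\int_{\Omega_{\rm s}}C(\nabla u,\nabla\varphi)=(q,\varphi)\quad\forall\varphi\in V,
$$

with $u(0)=\partial_tu(0)=0$. As in [9], the Galerkin method gives a solution for all $t>0$ with

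$$
\|\partial_tu(t)\|^2+\|\varepsilon(u(t))\|_{\rm s}^2+\int_0^t\|\varepsilon(\partial_tu)\|_{\rm f}^2\lesssim(q,u(t)).
$$

Korn's inequality in $H_0^1(\Omega)^3$ then yields

$$
\|u(t)\|_V\lesssim(1+t)\|q\|_{V^*}.\tag{2.1}
$$

For $0<h\le1$ define the symmetric form

$$
b(u,\varphi)=(\rho u,\varphi)+2\nu h(\varepsilon(u),\varepsilon(\varphi))_{\rm f}+h^2\int_{\Omega_{\rm s}}C(\nabla u,\nabla\varphi).
$$

It satisfies $h^2\|u\|_V^2\lesssim b(u,\bar u)\lesssim\|u\|_V^2$. Its solution operator $R\colon V^*\to V$ is symmetric and obeys

$$
Rq=h^{-3}\int_0^\infty e^{-t/h}u(t)\,dt.\tag{2.2}
$$

In particular, $u=u^q$ is unique among solutions of polynomial growth, and the reciprocity relation $(u^f(t),g)=(u^g(t),f)$ holds.

From now on we compare two configurations, indexed by $j=1,2$, with $\mathcal M_1=\mathcal M_2$. A quantity is *negligible*, written $O(h^\infty)$, if it is $O(h^N)$ for every $N$. For open $K\subset\Omega$ let $V_K=\{\varphi\in V\mid\varphi|_K=0\}$.

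**Definition 2.2** The set $K$ is *matched* if

$$
|(g,(R_1-R_2)f)|\le O(h^\infty)\|f\|_{V^*}\|g\|_{V^*}\quad\text{uniformly for }f,g\in L^2(K)^3 .
$$

By the Hahn–Banach theorem, $L^2(K)^3$ is dense in the annihilator $V_K^\perp\subset V^*$. The estimate therefore extends to $f,g\in V_K^\perp$. It is equivalent to $\operatorname{dist}_V((R_1-R_2)f,V_K)\le O(h^\infty)\|f\|_{V^*}$.

**Lemma 2.2** *The component $G$ of $\Omega_{{\rm f},1}\cap\Omega_{{\rm f},2}$ that contains $\omega$ is matched.*

*Proof* For any common force, $v_1-v_2$ solves the homogeneous Stokes equations in $G\times I$. If it vanishes on $\omega\times I$, then it vanishes on $G\times I$. Indeed, its curl solves the heat equation and is analytic in $x$, so the curl is zero, and then $v_1-v_2$ is harmonic in $x$.

Thus forces in $\omega$ give equal responses in $G\times I$. By reciprocity, forces in $G$ give equal responses in $\omega\times I$, hence in $G\times I$. Now use (2.1) and (2.2). □

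**Lemma 2.3** *Let $K$ be matched and $u_1,u_2\in V$.*

a) *If $\psi_j$ minimizes the $b_j$-energy on $u_j+V_K$, then $|(b_1-b_2)(\psi_1,\psi_2)|\le O(h^\infty)\|u_1\|_V\|u_2\|_V$.*

b) *Suppose also that the fluid regions coincide and that the coefficients agree on $K$. Let $|||u|||^2$ be the part of $b_1(u,\bar u)$ coming from $\Omega\setminus K$, and put $r_j=\sup\{|b_j(u_j,\varphi)|:\varphi\in V_K,\ |||\varphi|||\le1\}$. Then*

$$
|(b_1-b_2)(u_1,u_2)|\lesssim r_1|||u_2|||+r_2|||u_1|||+O(h^\infty)\|u_1\|_V\|u_2\|_V.\tag{2.3}
$$

*Proof* The functionals $f_j=b_j(\psi_j,\cdot)$ belong to $V_K^\perp$ and satisfy $\|f_j\|_{V^*}\lesssim\|u_j\|_V$. By symmetry,

$$
(b_1-b_2)(\psi_1,\psi_2)=\langle f_1,(R_2-R_1)f_2\rangle,
$$

which proves a). In b), the two energies are equivalent uniformly in $h$. Hence $|||u_j-\psi_j|||\lesssim r_j$ and $|||\psi_j|||\lesssim|||u_j|||$. Since $b_1-b_2$ is bounded with respect to $|||\cdot|||$, (2.3) follows from a). □

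### 2.3 Transport of the data into the solid

**Lemma 2.4** *Let $U$ be open and connected, and let $C\in L^\infty(U;\mathbb T)$ be uniformly positive. Let $w=w_h$ be divergence-free with $\|w\|_{H^1(U)}\lesssim h^{-M}$ for some $M\ge0$. Suppose that, locally in $U$,*

$$
\rho_{\rm s}w-\operatorname{div}\sigma+\nabla\pi=O(h^\infty)\ \text{ in }H^{-1},\qquad\sigma=h^2C\varepsilon(w).
$$

*If $w$ is negligible in $H^1$ near one point of $U$, then it is negligible in $H^1$ near every point of $U$.*

*Proof* Assume that $w$ is real and negligible near $0\in U$. By connectedness, it suffices to prove local negligibility in each ball $\mathcal B\Subset U$ with $0\in\partial\mathcal B$. Such a ball has the form $\{e\cdot x/|x|^2>c\}$ with $|e|=1$.

Work in a slightly larger ball. By Nečas' inequality we can normalize $\pi$ so that it is $O(h^{-M})$ in $L^2$ and negligible near $0$. Choose a cutoff $\chi$ that vanishes near $0$ and equals one on $\overline{\mathcal B}$ outside a small neighborhood of $0$ on which $w$ and $\pi$ are negligible. For fixed $N$ put

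$$
\tau=N\log(1/h),\qquad\phi=\tau(e\cdot x/|x|^2-c),\qquad m=\chi e^\phi .
$$

Where derivatives of $\chi$ do not vanish, either $\phi\le0$, or $w,\sigma,\pi$ are negligible. On this set, $e^\phi(w,\sigma,\pi)$ is therefore $O(h^{-M})$ in $L^2$. The test functions below grow at most like a power of $1/h$, so the right-hand side of the equation contributes only negligible terms.

Proposition 2.1 with $\operatorname{Im}\zeta=-\tau e$ gives a function $\psi$ near $\operatorname{supp}\chi$ with $\Delta\psi=e^\phi m\pi$ and $\|e^{-\phi}\partial^\alpha\psi\|\lesssim\tau^3\|m\pi\|$ for $|\alpha|\le2$. Testing the equation with $\nabla(\chi\psi)$ eliminates the term $\rho_{\rm s}w$ and yields

$$
\|m\pi\|\lesssim\tau^3(\|m\sigma\|+h^{-M}).
$$

Next test with $m^2w$ and use $\sigma:\nabla w\gtrsim h^{-2}|\sigma|^2$. For $X=\|mw\|+h^{-1}\|m\sigma\|$ we obtain

$$
X^2\lesssim\tau^4(X+h^{-M})(hX+h^{-M}).
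$$

Since $h\tau^4\to0$, this gives $X\lesssim\tau^4h^{-M}$. On a compact subset of $\mathcal B$ we have $e^\phi\ge h^{-\theta N}$, with $\theta>0$ independent of $N$. As $N$ is arbitrary, $w$ and $\varepsilon(w)$ are negligible there. Korn's inequality finishes the proof. □

**Lemma 2.5** *Suppose that the fluid regions and the densities coincide. Let $O\subset\Omega_{\rm s}$ be open and connected, with $C_1=C_2$ on $O$. Suppose that $O\supset\mathcal B\cap\Omega_{\rm s}$ for a ball $\mathcal B\Subset\Omega$ centered on $\Gamma_{\rm i}$. Then every ball $K\Subset O$ is matched.*

*Proof* Let $f=f_h$ be bounded in $V^*$, and suppose that $w=(R_1-R_2)f$ is negligible in $H^1(\Omega_{\rm f})$. We have $b_1(w,\varphi)=0$ for all $\varphi\in V$ supported in $U=O\cup\mathcal B$. Replacing the fluid in $\mathcal B$ by any solid of density $\rho_{\rm s}$ changes this equation by a negligible term. By Lemma 2.4, $w$ is negligible near $\overline K$. A divergence-free cutoff shows that $\operatorname{dist}_V(w,V_K)$ is negligible.

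By Lemma 2.2, this applies to $f\in L^2(\Omega_{\rm f})^3$. The symmetry of $R_1-R_2$ then shows that $(R_1-R_2)f$ is negligible in $H^1(\Omega_{\rm f})$ also for $f\in L^2(K)^3$. A second application proves the lemma. The bounds are uniform because $f$ was allowed to depend on $h$. □

## 3 Regular stiffness tensors

For $C\in\mathbb T_{\mathbb C}$ define the acoustic matrix by $w\cdot A(\xi)w'=C(w\otimes\xi,w'\otimes\xi)$. The *slowness polynomial* is

$$
a(\xi)=\xi\cdot\operatorname{adj}(\mathrm{Id}+A(\xi))\xi=\xi^2+a_4(\xi)+a_6(\xi),
$$

where $a_4=\xi^2\operatorname{tr}A-\xi\cdot A\xi$ and $a_6=\xi\cdot(\operatorname{adj}A)\xi$. For a symmetric matrix $M$ and $\xi=w_1\times w_2$ we have

$$
\xi\cdot(\operatorname{adj}M)\xi=\det(w_i\cdot Mw_j)_{i,j=1,2}.\tag{3.1}
$$

**Definition 3.1** A positive definite $C\in\mathbb T$ is *regular* if the following hold.

- (R1) $\nabla a_6(k)\ne0$ for all $k\in\mathbb C^3\setminus\{0\}$.
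- (R2) $a$ is not invariant under any reflection $\xi\mapsto\xi-2(k\cdot\xi)k/k^2$ with $k\in\mathbb C^3$, $k^2\ne0$.
- (R3) $a$ is not of the form $\psi^2+c$, where $\psi$ is an odd cubic polynomial and the polynomial $c$ is constant along some direction $k\in\mathbb C^3$ with $a_6(k)\ne0$.

Regularity is preserved when $C$ is multiplied by a positive number.

### 3.1 Genericity

**Lemma 3.1** *The linear map $C\mapsto a_4$ is an isomorphism from $\mathbb T_{\mathbb C}$ onto the quartic forms.*

*Proof* Both spaces have dimension 15. For null $\xi$ we have $a_4(\xi)=-C(\xi\otimes\xi,\xi\otimes\xi)$. These restrictions fill the 9-dimensional space of quartics on the null cone, so the tensors with zero restriction form a space of dimension 6.

This space contains the forms $E\mapsto\operatorname{tr}(XE^2)$ with $X$ symmetric. For such a form and a real unit vector $\xi$, we find $4a_4(\xi)=\xi\cdot X\xi+\operatorname{tr}X$, which vanishes identically only if $X=0$. Hence these forms exhaust that space, and $a_4=0$ implies $C=0$. □

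For nonzero $k,w\in\mathbb C^3$ with $k\cdot w=0$ put

$$
\mathcal T(k,w)=\{\dot w\odot k+w\odot\dot k\mid\dot w\cdot k+w\cdot\dot k=0\}.
$$

This space contains $w\odot k$. It has dimension 4 unless $w\parallel k$, in which case it equals the plane $k^\perp\odot k$.

**Lemma 3.2** *Let $k\ne0$. If $\nabla a_6(k)=0$, then either $C$ vanishes on the plane $k^\perp\odot k$, or $C(w\odot k,\mathcal T(k,w))=0$ for some nonzero $w\in k^\perp$. Moreover, $k^2=a_4(k)=a_6(k)=0$ implies $\nabla a_6(k)=0$.*

*Proof* In both assertions $a_6(k)=0$. Choose a holomorphic frame with $w_1\times w_2=\xi$ near $k$, and put $q_{ij}=w_i\cdot Aw_j$. Arrange that $w=w_1(k)$ lies in the kernel of this form at $k$. By (3.1), $da_6=q_{22}\,dq_{11}$ at $k$.

If $q_{22}(k)=0$, then $C$ vanishes on $k^\perp\odot k$. The condition $dq_{11}(k)=0$ is equivalent to $C(w\odot k,\mathcal T(k,w))=0$. In the last assertion we may take $w=k$, since $q_{11}(k)=-a_4(k)=0$ and $a_6(k)=0$ force $q_{12}(k)=0$. Then $\mathcal T=k^\perp\odot k$, so $dq_{11}(k)=0$. □

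**Proposition 3.1** *All positive definite non-regular tensors lie in a closed semialgebraic set $\Sigma\subset\mathbb T$ of dimension at most 13.*

*Proof* We treat the three conditions in turn. Taking closures does not increase dimensions.

*(R1).* Suppose that $C(E,\mathcal T)=0$, where $E=w\odot k$ and $\mathcal T=\mathcal T(k,w)$. Positivity gives $\bar E\notin\mathcal T$. By unique factorization, the subspaces $E\cdot\mathcal T$ and $\bar E\cdot\bar{\mathcal T}$ of $\operatorname{Sym}^2\mathbb S_{\mathbb C}$ intersect trivially. Thus $C$ satisfies $2\dim\mathcal T$ independent real linear conditions. These are 8 conditions depending on 6 real parameters or, if $w\parallel k$, 4 conditions depending on 2 real parameters.

If $C$ vanishes on $k^\perp\odot k$, positivity shows that this plane meets its conjugate trivially. This gives 6 conditions depending on 4 real parameters. In each case the codimension is at least two.

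*(R2).* The quartics invariant under a given reflection form a space of dimension 9. By Lemma 3.1, the corresponding tensors form a set of complex dimension at most $9+2$. Its real points have at most this real dimension.

*(R3).* Let $a=\psi^2+c$ with homogeneous parts $\psi=\psi_1+\psi_3$. Then $\xi^2-\psi_1^2$ is constant along $k$. This excludes $k^2=0$, since otherwise $\psi_1(k)=0$ and $\xi^2$ would be constant along $k$. After a complex rotation, $k=e_3$ and $\xi=(\eta,t)$. Then $\psi_1=\pm t$, and consequently

$$
a_6-\Big(\frac{a_4-a_4|_{t=0}}{2t}\Big)^2\quad\text{is independent of }t.\tag{3.2}
$$

This defines an algebraic cone $Z\subset\mathbb T_{\mathbb C}$. We intersect it with the 7-dimensional space of forms

$$
C(E,E)=4\beta(E_{13}^2+E_{23}^2)+C'(E',E'),
$$

where $E'$ is the upper left $2\times2$ block of $E$. Define $M(\eta)$ by $y\cdot My=C'(y\odot\eta,y\odot\eta)$. For real $\eta\ne0$, use an orthonormal basis of the plane starting with $\eta/|\eta|$. Formula (3.1), applied to the vectors $(ty,-\eta\cdot y)$, gives

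$$
a=\big(\xi^2+\beta(t^2-\eta^2)^2+t^2M_{11}\big)\big(1+\beta t^2+M_{22}\big)-t^2M_{12}^2.
$$

The coefficient of $t^4$ in (3.2) is $-\beta^2\eta^2$, so $\beta=0$. The coefficient of $t^2$ then gives

$$
0=(\operatorname{tr}M)^2-4\det M=(m_+\cdot Mm_+)(m_-\cdot Mm_-),\qquad m_\pm=(1,\pm i).
$$

One of these factors vanishes for all $\eta$, which imposes three linear conditions on $C'$. The intersection therefore has dimension 3. Every component of $Z$ contains $0$, so $\dim Z\le3+(15-7)=11$. Varying the direction $k$ adds at most two dimensions. □

### 3.2 An injectivity result

Let $C$ be regular and $S=\{\xi\in\mathbb C^3\mid a(\xi)=0\}$. By (R1), the projective surface defined by $\tilde a=y^4\xi^2+y^2a_4+a_6$ has no singular point in the plane $y=0$. It therefore has only finitely many singular points. Hence $a$ is irreducible and, by Serre's criterion, $\mathcal R=\mathbb C[\xi,y]/(\tilde a)$ is a normal domain. We will use repeatedly that, if a polynomial vanishes on $S$, its homogeneous part of lowest degree vanishes on the null cone.

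**Lemma 3.3** *For every $k\in\mathbb C^3\setminus\{0\}$, the polynomial $Q(t)=(a(\xi+tk)-a(\xi))/t$ is irreducible over the function field $\mathbb C(S)$. It has degree 5 if $a_6(k)\ne0$. Otherwise it has degree 4 and leading coefficient $\ell(\xi)=\xi\cdot\nabla a_6(k)$.*

*Proof* The statements on the degree follow from (R1). Let $\eta$ range over a plane complementary to $k$, and put $f(t)=a(\eta+tk)\in\mathbb C(\eta)[t]$.

*Case $a_6(k)\ne0$.* Suppose that $Q$ factors over $\mathbb C(S)$. Its homogenization has constant leading coefficient. By normality, its monic factors lie in $\mathcal R[t]$, and they are homogeneous. The rings $\mathcal R[t]$ and $\mathbb C[\xi,y,t]$ coincide in degrees at most 5, so the factorization is an identity of polynomials. Thus $(f(t)-f(t'))/(t-t')$ is reducible, and $f$ is a composition by Proposition 2.4.

If the inner polynomial is quadratic, $f$ is symmetric about the mean of its roots, which is linear in $\eta$. Then $a$ is invariant under a linear involution whose $(-1)$-eigenspace is $\mathbb Ck$. This involution preserves $\xi^2$, so it is a reflection, contrary to (R2).

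If the inner polynomial is cubic, completing the square gives $f=\psi^2+c(\eta)$. The four leading coefficients of $f$ determine $\psi$ up to sign and show that it is a cubic polynomial in $(\eta,t)$. Since $a$ is even, $\psi$ is odd. This contradicts (R3).

*Case $a_6(k)=0$.* Now $f$ is an irreducible quintic, and we must show that its Galois group $\mathcal G$ is doubly transitive. Consider

$$
f_z(t)=(\eta+tk)^2+za_4(\eta+tk)+z^2a_6(\eta+tk)
$$

over $\mathbb C(\eta,z)$. After adjoining $\sqrt z$, it is a rescaling of $f$. Hence its Galois group $\mathcal G'$ contains $\mathcal G$ with index at most two.

The roots that stay bounded as $z\to0$ are simple at $z=0$. The Newton polygon of the remaining roots determines the monodromy around $z=0$:

| Case | Vertices | Monodromy |
|---|---|---|
| $k^2\ne0$, $a_4(k)\ne0$ | $(2,0),(4,1),(5,2)$ | transposition |
| $k^2\ne0$, $a_4(k)=0$ | $(2,0),(5,2)$ | 3-cycle |
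| $k^2=0$ | $(1,0),(4,1),(5,2)$ | 3-cycle |

In the last row, $a_4(k)\ne0$ by Lemma 3.2 and (R1). A transitive subgroup of $S_5$ containing a transposition or a 3-cycle contains $A_5$. Thus $A_5\subset\mathcal G'$, and so $A_5\subset\mathcal G$. □

For small $z$ put

$$
\hat w(\xi)=(\mathrm{Id}+zA(\xi))^{-1}\xi,\qquad P(\xi)=\xi\cdot\hat w(\xi),\qquad E(\xi)=\hat w(\xi)\otimes\xi .
$$

These are power series in $z$ whose coefficients are polynomials in $\xi$.

**Proposition 3.2** *Let $C$ be regular and $k\in\mathbb C^3\setminus\{0\}$. For all large $N$, the congruence*

$$
H(E(\xi+k),E(\xi))\equiv P(\xi+k)W+W'P(\xi)\pmod{z^{N+1}},\tag{3.3}
$$

*with $H\in\mathbb T_{\mathbb C}$ and $W,W'\in\mathbb C[\xi,z]$, implies $H=0$.*

*Proof* The tensors $H$ for which (3.3) is solvable form a decreasing sequence of subspaces. We may therefore assume that it is solvable for every $N$.

*Step 1.* Put $z=h^2$ and choose $\xi_0$ with $\xi_0^2=(\xi_0+k)^2=0$. By Krull's intersection theorem, the left-hand side of (3.3) lies in the ideal generated by $P(\xi)$ and $P(\xi+k)$ in the ring of holomorphic germs at $(\xi,h)=(\xi_0,0)$. The zero set of this ideal has dimension at least two, and its intersection with $h=0$ is a curve. On the part where $h\ne0$, we take $h\xi$ and $h$ as new variables $\xi$ and $t$. Define

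$$
w(\xi)=\operatorname{adj}(\mathrm{Id}+A(\xi))\xi,\qquad v(\xi)=\xi\times\big((\mathrm{Id}+A(\xi))(\xi\times k)\big).
$$

On $S$, the vector $w$ is orthogonal to both factors of this cross product. Hence $v$ is a multiple of $w$ wherever $w\ne0$. It follows that the polynomial

$$
\Phi(\xi,t)=H\big(w(\xi)\otimes\xi,\ v(\xi+tk)\otimes(\xi+tk)\big)
$$

vanishes on an analytic set of dimension at least two, consisting of small $(\xi,t)$ with $\xi\in S$ and $Q(t)=0$.

By Lemma 3.2 and (R1), $a(tk)\not\equiv0$. So the projection of this set to $S$ has finite fibers, and its image lies in no algebraic curve. Thus $Q$ and $\Phi$ are not coprime in $\mathbb C(S)[t]$. By Lemma 3.3, $Q$ divides $\Phi$.

*Step 2.* We show that $\Phi=0$ in $\mathbb C(S)[t]$. Since $(\xi+tk)\times k=\xi\times k$, the degree of $\Phi$ in $t$ is at most 4. This settles the case $a_6(k)\ne0$.

If $a_6(k)=0$, the linear map $\xi\mapsto k\times A(k)(\xi\times k)$ has rank at most one by (3.1). Write it as $m(\xi)w_\infty$. Comparing leading coefficients gives

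$$
\ell(\xi)\Phi(\xi,t)=m(\xi)\,H(w(\xi)\otimes\xi,w_\infty\otimes k)\,Q(t)\qquad\text{for }\xi\in S.
$$

At $t=0$ the left-hand side is $O(|\xi|^6)$. The right-hand side begins with the quartic $2m(\xi)(k\cdot\xi)H(\xi\otimes\xi,w_\infty\otimes k)$, which must therefore vanish on the null cone. Hence $m=0$ or $H(\cdot,w_\infty\otimes k)=0$. In either case $\Phi=0$.

*Step 3.* The lowest part $\xi\times(\xi\times k)$ of $v$ does not vanish identically on the null cone. Thus, on a nonempty Zariski open subset $S'\subset S$, the matrix $\mathrm{Id}+A$ is invertible and $v$ is a nonzero multiple of $w$. Setting $t=0$ in $\Phi$ gives $H(w\otimes\xi,w\otimes\xi)=0$ on $S'$.

For a real unit vector $e$, let $w_1,w_2$ be orthonormal eigenvectors of the form $A(e)$ on $e^\perp$, with eigenvalues $\lambda_1,\lambda_2>0$. The points $\xi_l=ie/\sqrt{\lambda_l}$ lie in $S$. For almost every $e$ they lie in $S'$, and then $w(\xi_l)$ is a nonzero multiple of $w_l$. Therefore

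$$
\sum_{l=1}^2H(w_l\otimes e,w_l\otimes e)=0.
$$

This sum is the value at $e$ of the quartic $a_4$ belonging to $H$. Lemma 3.1 gives $H=0$. □

## 4 Identification problem

### 4.1 Interface, density, and boundary values

The first result requires no regularity in the sense of Definition 3.1. Its second part uses oscillating test fields, in the spirit of [17].

**Theorem 4.1** *If two configurations satisfy $\mathcal M_1=\mathcal M_2$, then $\Omega_{{\rm f},1}=\Omega_{{\rm f},2}$. If in addition $C_1$ and $C_2$ are continuous at $x_0\in\Gamma_{\rm i}$, then $\rho_{{\rm s},1}=\rho_{{\rm s},2}$ and $C_1(x_0)=C_2(x_0)$.*

*Proof* *Step 1: the interface.* Suppose that the fluid regions differ. After relabeling, $G\ne\Omega_{{\rm f},2}$. By connectedness, $\partial G$ contains a point of $\Omega_{{\rm f},2}$, which must lie on $\Gamma_{{\rm i},1}$. Take it as the origin, with $e_3$ the normal pointing out of $G$.

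Choose a smooth, symmetric, divergence-free matrix field $\sigma$ supported in the unit ball, with $\sigma e_3\not\equiv0$ on $\{x_3=0\}$. An Airy stress field in the variables $x_1,x_3$ will do. Then $\varphi=\sigma e_3$ is divergence-free, and

$$
\int_{x_3<0}\sigma:\varepsilon(\varphi)=\int_{x_3=0}|\sigma e_3|^2>0.
$$

For $u=h^{-1/2}\varphi(x/h)$ we have $b_1(u,u)=2\nu h\int_G|\varepsilon(u)|^2+O(h^2)$.

Now let $u'\in u+V_G$. The integral of $h^{-3/2}\sigma(x/h):\varepsilon(u')$ over the ball $B_h$ vanishes, while its part over $G$ has a positive limit. Hence $\int_{B_h\setminus G}|\varepsilon(u')|^2\gtrsim1$. The minimum of the $b_2$-energy on $u+V_G$ therefore exceeds that of the $b_1$-energy by at least $ch$, with $c>0$.

For the two minimizers, this difference equals $(b_2-b_1)(\psi_1,\psi_2)$. It is negligible by Lemmas 2.2 and 2.3 a), a contradiction.

*Step 2: a half-space identity.* Let $x_0=0$, let $e_3$ be the normal pointing into the solid, and put $H=C_1(0)-C_2(0)$. Fix a real $\eta\ne0$ orthogonal to $e_3$. Let $y_j=Y_j(x_3)e^{i\eta\cdot x}$ solve

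$$
\rho_{{\rm s},j}y_j-\operatorname{div}(C_j(0)\varepsilon(y_j))+\nabla\pi_j=0,\qquad\operatorname{div}y_j=0,\tag{4.1}
$$

where $Y_j$ is an exponential polynomial that decays as $x_3\to+\infty$, and $\pi_j$ has the same form as $y_j$. Then $y_j=\operatorname{curl}\Psi_j$ with $\Psi_j=i|\eta|^{-2}\eta\times y_j$. With $\delta=h^{2/3}$ put

$$
u_j=\operatorname{curl}\big(h\chi(x/\delta)\vartheta(x_3/h)\Psi_j(x/h)\big).
$$

Here $\chi$ is a cutoff near $0$, and $\vartheta$ is smooth, equal to one on $[-1,\infty)$ and zero on $(-\infty,-2]$.

We apply (2.3) with $K=\Omega_{\rm f}$ to $u_1$ and $\bar u_2$. We have $|||u_j|||\lesssim\delta h^{1/2}$. Derivatives of $\chi$ produce relative errors $O(h/\delta)$, and freezing $C_j$ produces relative errors $o(1)$. Thus $r_j=o(\delta h^{1/2})$. On the support, the interface lies within $O(\delta^2)=o(h)$ of its tangent plane. Dividing by $\delta^2h$ and letting $h\to0$ gives

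$$
\int_0^\infty(\rho_{{\rm s},1}-\rho_{{\rm s},2})\,y_1\cdot\bar y_2+H(\nabla y_1,\nabla\bar y_2)\,dx_3=0.
$$

The same holds for translates in $x_3$, so the integrand vanishes:

$$
(\rho_{{\rm s},1}-\rho_{{\rm s},2})\,y_1\cdot\bar y_2+H(\nabla y_1,\nabla\bar y_2)=0\quad\text{at }x=0.\tag{4.2}
$$

*Step 3: small tangential frequencies.* Let $\eta=\epsilon\theta$ with $|\theta|=1$ and $\epsilon\to0$, and put $n=\theta+ie_3$. We use two kinds of solutions of (4.1).

The implicit function theorem gives *pressure modes* $we^{i\xi\cdot x}$, with $\xi=\epsilon n+O(\epsilon^3)$ and $w=\epsilon n+O(\epsilon^3)$.

*Shear modes* are given by the first three components of

$$
\oint\begin{pmatrix}\rho_{{\rm s},j}+A_j(\xi)&\xi\\ \xi^T&0\end{pmatrix}^{-1}\binom c0e^{i\xi\cdot x}\,dt,\qquad\xi=\eta+te_3,\quad c\perp e_3.
$$

The contour lies in the open upper half-plane and surrounds the poles located there for $\eta=0$. As $\epsilon\to0$, these modes converge, locally with all derivatives, to $e^{-\Lambda_jx_3}w_0$. Here $\Lambda_j$ is positive definite on $e_3^\perp$, and $w_0\in e_3^\perp$ can be prescribed by the choice of $c$.

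Insert two pressure modes into (4.2). The terms of order $\epsilon^2$ give $\rho_{{\rm s},1}=\rho_{{\rm s},2}$. The terms of order $\epsilon^4$ then give $H(n\otimes n,\bar n\otimes\bar n)=0$.

A shear mode and a pressure mode give $H(w\otimes e_3,\bar n\otimes\bar n)=0$ for all $w\perp e_3$ and all $\theta$. Hence $H(w\otimes e_3,\cdot)=0$, and $H(E,E)$ depends only on the upper left block $E'$. It vanishes for $E'=\theta\otimes\theta$, so $H(E,E)=\gamma\det E'$ for a constant $\gamma$.

Finally, two shear modes give $\gamma\,(\theta\times Y_1(0))_3\,(\theta\times\bar Y_2(0))_3=0$. Choosing $w_0=e_3\times\theta$ for both shows that $\gamma=0$. □

### 4.2 A local operator identity

From now on the fluid regions and the densities coincide. We divide the equations by $\rho_{\rm s}$, so that $\rho_{\rm s}=1$, and put

$$
H=\mathbf 1_{\Omega_{\rm s}}(C_1-C_2),\qquad z=h^2.
$$

After a translation and a dilation, we consider the following situation.

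**Setting (L)** We have $\overline{B_3}\subset\Omega$ and $H=0$ in $B_1$. The tensors $C_j|_{\Omega_{\rm s}\cap B_3}$ have smooth extensions to $\overline{B_3}$. There is a matched set $K$, on which the coefficients agree, that contains $B_{3/4}$ and $\Omega_{\rm f}\cap B_3$.

Let $\mathcal A=\{1/2<|x|<3\}$. Using the smooth extensions, put $L_ju=-\operatorname{div}(C_j\varepsilon(u))$ and define the formal power series

$$
P_j=-\operatorname{div}(1+zL_j)^{-1}\nabla=-\Delta+zP_j^1+z^2P_j^2+\cdots.
$$

Each $P_j^m$ is a formally symmetric differential operator of order at most $2m+2$.

For null $\zeta$ with $\tau\ge1$, start from the harmonic function $p_\zeta^0=|x|^{-1}e_\zeta$. Applying Proposition 2.1 recursively, we obtain formal series $p_{j,\zeta}=\sum_mz^mp_{j,\zeta}^m$ on $\overline{\mathcal A}$ with

$$
P_jp_{j,\zeta}=0,\qquad p^0_{j,\zeta}=p^0_\zeta,\qquad|\partial^\alpha p_{j,\zeta}^m(x)|\lesssim\tau^ce^{\tau/|x|}.\tag{4.3}
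$$

The constants depend on $m$ and $\alpha$. Every coefficient of $u_{j,\zeta}=(1+zL_j)^{-1}\nabla p_{j,\zeta}$ is divergence-free.

Fix $\chi\in C_c^\infty(B_3)$ with $\chi=1$ on $B_2$. Put $L_Hu=-\operatorname{div}(\chi^2H\varepsilon(u))$ and

$$
B=-\operatorname{div}(1+zL_2)^{-1}L_H(1+zL_1)^{-1}\nabla.
$$

Then

$$
\langle Bp_{1,\zeta},p_{2,\eta}\rangle=\int\chi^2H(\nabla u_{1,\zeta},\nabla u_{2,\eta}).\tag{4.4}
$$

We call a differential operator *admissible* if its coefficients are distributions with compact support in $\{1\le|x|<3\}$. Each coefficient of the series $B$ is admissible. A function of two null vectors $\zeta,\eta$ is *small* if, for some $\varrho<1$, it is $O(e^{2\varrho\tau})$ whenever $|\operatorname{Im}\zeta|=|\operatorname{Im}\eta|=\tau\ge1$.

**Lemma 4.1** *In Setting (L), every coefficient of the power series (4.4) is small.*

*Proof* Let $\tilde u_j$ and $\tilde p_j$ be the truncations of the series above after the power $z^N$. They satisfy

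$$
(1+zL_j)\tilde u_j-\nabla\tilde p_j=O(z^{N+1}\tau^ce^{\tau/|x|}).
$$

The flux of $\tilde u_j$ is the same through all spheres $|x|=r$ in $\mathcal A$, so it is $O(\tau^ce^{\tau/2})$. Remove it by subtracting a multiple of $x/|x|^3$. Then cut off in the shells $1/2<|x|<3/4$ and $2<|x|<3$, and correct the divergence in each shell with the Bogovskii operator. This gives $u_j\in V$ with $\|u_j\|_V\lesssim e^{c\tau}$ and

$$
\|u_j-\chi\tilde u_j\|_{H^1(\Omega\setminus B_{3/4})}\lesssim\tau^ce^{\tau/2}.
$$

Test fields in $V_K$ vanish on $B_{3/4}$ and on the fluid part of $B_3$. They are orthogonal to $\nabla(\chi\tilde p_j)$. Hence

$$
r_j\lesssim\tau^c(e^{\tau/2}+z^{N+1}e^{4\tau/3}),\qquad|||u_j|||\lesssim\tau^ce^{4\tau/3}.
$$

Inequality (2.3) yields

$$
\Big|z\int\chi^2H(\nabla\tilde u_1,\nabla\tilde u_2)\Big|\lesssim\tau^c\big(e^{11\tau/6}+z^{N+1}e^{8\tau/3}\big)+O(h^\infty)e^{c\tau}.
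$$

Given $m$, choose $\epsilon=1/(12(m+1))$ and $N\ge1/\epsilon$. For large $\tau$ and $e^{-\epsilon\tau}\le z\le2e^{-\epsilon\tau}$, the right-hand side is $O(\tau^ce^{11\tau/6})$. The expression on the left is a polynomial in $z$ of degree at most $2N+1$. Its coefficient of $z^{m+1}$ is therefore

$$
O(\tau^ce^{11\tau/6+(m+1)\epsilon\tau})=O(\tau^ce^{23\tau/12}).
$$

This is the coefficient of $z^m$ in (4.4). □

**Lemma 4.2** *Let $B^0$ be admissible and let $\langle B^0p_\zeta^0,p_\eta^0\rangle$ be small. Then*

$$
B^0=\Delta W+W'\Delta+F
$$

*with admissible $W,W',F$, where $F$ vanishes near the unit sphere and $W$ has degree at most one in $D_3$.*

*Proof* We replace $B^0$ by $\mathcal K^tB^0\mathcal K$. Since $\Delta\mathcal K=\mathcal K^t\Delta$, this preserves the form of the decomposition. The coefficients now have compact support in $\{1/3<|y|\le1\}$, and

$$
|\langle B^0e^{i\zeta\cdot y},e^{i\eta\cdot y}\rangle|\lesssim e^{2\varrho\tau}\tag{4.5}
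$$

for some $\varrho\in(1/3,1)$. We argue by induction on the order $m$ of $B^0$. Let $f(y,\zeta)$ be its principal symbol.

For orthonormal real vectors $e,\theta$, take $\zeta=\frac\lambda2(\theta-ie)$ and $\eta=\frac\lambda2(-\theta-ie)$. As $\theta$ rotates about $e$, the pairing in (4.5) is a trigonometric polynomial of degree at most $m$. Its two extreme Fourier coefficients give

$$
\langle f(\cdot,n_\pm),e^{\lambda e\cdot y}\rangle=O(e^{\varrho\lambda}),\tag{4.6}
$$

where $n_\pm$ span the two null lines in $e^\perp$. If $m=0$, Proposition 2.2 shows that we can take $F=B^0$.

Let $m\ge1$. Denote by $\mathcal P_m$ the forms of degree $m$ in $\zeta$ modulo $\zeta^2$, a space of dimension $2m+1$. Let $\Theta(k)\colon\mathcal P_{m-1}\to\mathcal P_m$ be multiplication by $k\cdot\zeta$. It is injective for every complex $k\ne0$. The range of $\Theta(e)$ consists of the forms that vanish at $n_\pm$.

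Consequently, if a homogeneous polynomial row $c$ satisfies $c\Theta=0$, then $c(e)$ is a combination of the evaluations at $n_\pm$. By (4.6) and Proposition 2.2, $c(\partial)f=0$ for $|y|>\varrho$. Proposition 2.3 now solves $\Theta(\partial)s=f$ locally in this region.

By the Nullstellensatz, as in Lemma 2.1, all local solutions of $\Theta(\partial)s=0$ are polynomials. Since $\{|y|>\varrho\}$ is simply connected, the local solutions of $\Theta(\partial)s=f$ can be glued. After subtracting a polynomial, $s=0$ for $|y|>1$. We have obtained

$$
f=\zeta\cdot\nabla_ys+\zeta^2r\qquad\text{for }|y|>\varrho,
$$

with symbols $s$ and $r$ that vanish for $|y|>1$.

Multiply $s$ and $r$ by a cutoff that vanishes near $\{|y|\le\varrho\}$ and equals one near the unit sphere. The commutator $[\Delta,s(y,D)]$ has principal symbol $2i\zeta\cdot\nabla_ys$. Thus the part of order $m$ of

$$
B^0-\tfrac1{2i}[\Delta,s(y,D)]+r(y,D)\Delta
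$$

vanishes near the unit sphere, and we put it into $F$. The remainder has lower order and satisfies (4.5) with some $\varrho<1$. This completes the induction.

Back in the variable $x$, divide $W$ on the right by $\Delta$. The remainder has degree at most one in $D_3$, and the quotient can be absorbed into $W'$. □

**Proposition 4.1** *Assume Setting (L). Let $|x_0|=1$, and suppose that $C_1(x_0)=C_2(x_0)$ is regular. Then $H=0$ near $x_0$.*

*Proof* By Lemmas 4.1 and 4.2, there are admissible $W^0,W'^0,F^0$ such that

$$
B-P_2W^0-W'^0P_1-F^0=z\tilde B.
$$

Pair this identity with $p_{1,\zeta}$ and $p_{2,\eta}$. The terms containing $P_1$ and $P_2$ vanish by (4.3) and symmetry. The term containing $F^0$ has small coefficients because of its support. Hence $\tilde B$ also has the property stated in Lemma 4.1. Repeating the argument gives

$$
B=P_2W+W'P_1+F.\tag{4.7}
$$

Here $W=\sum z^mw_{m\alpha}D^\alpha$ and $W'=\sum z^mw'_{m\alpha}D^\alpha$, with finitely many $\alpha$ for each $m$, and $\alpha_3\le1$ in $W$. All $w_{m\alpha}$ and $w'_{m\alpha}$ vanish in $B_1$. Each coefficient of $F$ vanishes near $x_0$.

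Fix $N$, and compare the coefficients of $z^lD^\beta$ in (4.7) for $l\le N$. Near $x_0$, this is a finite homogeneous linear differential system for the unknowns $H,w_{m\alpha},w'_{m\alpha}$ with $m\le N$. Its coefficients are smooth functions built from $C_1$ and $C_2$. Assign the weights

$$
t(H)=0,\qquad t(w_{m\alpha})=t(w'_{m\alpha})=|\alpha|-2m-2,\qquad s(l,\beta)=2l+4-|\beta|.
$$

The coefficient of $z^l$ in $B$ contains $2l+4$ derivatives in total, and $P_j^i$ contains $2i+2$. Therefore each unknown is differentiated at most $s+t$ times, with equality exactly in the terms where no derivative falls on $C_1$ or $C_2$.

The weighted symbol at $(x_0,k)$ is thus obtained by freezing both tensors at $C=C_1(x_0)$ and replacing each unknown by a constant times $e^{ik\cdot x}$. Its kernel is described by (3.3).

Let $k\in\mathbb C^3\setminus\{0\}$. For large $N$, Proposition 3.2 shows that $H=0$ in this kernel. Once $H=0$, the successive powers of $z$ give

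$$
(\xi+k)^2W^m(\xi)+W'^m(\xi)\xi^2=0.
$$

Then $\xi^2$ divides $W^m$, which has degree at most one in $\xi_3$. So $W^m=W'^m=0$ for all $m\le N$, and the symbol is injective.

The same argument shows that injectivity at a given $k$ persists when $N$ increases. It is also an open condition in $k$, and it is invariant under scaling of $k$. By compactness of the unit sphere in $\mathbb C^3$, one $N$ works for all $k\ne0$. All unknowns vanish in $B_1$, so Lemma 2.1 gives $H=0$ near $x_0$. □

### 4.3 Uniqueness of the stiffness tensor

**Theorem 4.2** *Let $T>0$, and let two configurations satisfy $\mathcal M_1=\mathcal M_2$. Let $U$ be a connected, relatively open subset of $\Omega_{\rm s}\cup\Gamma_{\rm i}$ that meets $\Gamma_{\rm i}$. Suppose that $C_1$ and $C_2$ are smooth on $U$, and that $C_1(x)$ is regular for every $x\in U$. Then $C_1=C_2$ on $U$.*

*Proof* By Theorem 4.1, the fluid regions and the densities coincide, and $C_1=C_2$ on $U\cap\Gamma_{\rm i}$. Choose $x_\Gamma\in U\cap\Gamma_{\rm i}$ and a small ball in $\Omega_{\rm f}$ tangent to $\Gamma_{\rm i}$ at $x_\Gamma$. After scaling this ball to $B_1$, Setting (L) holds with $K=\Omega_{\rm f}$, by Lemma 2.2. Proposition 4.1 gives $C_1=C_2$ near $x_\Gamma$.

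The set $U'=U\cap\Omega_{\rm s}$ is connected. Let $O$ be the component of the interior of $\{x\in U'\mid C_1(x)=C_2(x)\}$ that contains the solid side of a small neighborhood of $x_\Gamma$. Suppose that $O\ne U'$. Then $\partial O$ meets $U'$.

Choose $x_*\in O$ so close to a point of $\partial O\cap U'$ that $r=\operatorname{dist}(x_*,\partial O)$ satisfies $\overline{B_{3r}(x_*)}\subset U'$. Pick $x_0\in\partial O$ with $|x_0-x_*|=r$. By continuity, $C_1(x_0)=C_2(x_0)$. By Lemma 2.5, the ball $B_{3r/4}(x_*)$ is matched. Hence Setting (L) holds after scaling, and Proposition 4.1 gives $C_1=C_2$ near $x_0$. This contradicts $x_0\in\partial O$. □

Finally, decompose the set $\Sigma$ of Proposition 3.1 into finitely many smooth strata. We call a smooth field $C\colon\Omega_{\rm s}\cup\Gamma_{\rm i}\to\mathbb T$ *generic* if both $C$ and $C|_{\Gamma_{\rm i}}$ are transversal to all strata. By Sard's theorem, for every smooth $C$ the field $C+C^0$ is generic for almost every constant $C^0\in\mathbb T$.

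**Theorem 4.3** *Consider two configurations whose tensors $C_j$ are smooth on $\Omega_{{\rm s},j}\cup\Gamma_{{\rm i},j}$, and let $C_1$ be generic. If $\mathcal M_1=\mathcal M_2$ for some ball $\omega$ and some $T>0$, then*

$$
\Omega_{{\rm s},1}=\Omega_{{\rm s},2},\qquad\rho_{{\rm s},1}=\rho_{{\rm s},2},\qquad C_1=C_2 .
$$

*Proof* The first two identities follow from Theorem 4.1. Since $\Omega$ is connected, every component of $\Omega_{\rm s}\cup\Gamma_{\rm i}$ meets $\Gamma_{\rm i}$.

By transversality and Proposition 3.1, the relatively closed set $C_1^{-1}(\Sigma)$ is a finite union of submanifolds of codimension at least two, both in $\Omega_{\rm s}$ and in $\Gamma_{\rm i}$. Its complement in each component is therefore connected and dense, and it meets $\Gamma_{\rm i}$. Theorem 4.2 gives $C_1=C_2$ on this complement. Continuity gives equality everywhere. □
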